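# A Quadratically Convergent SSLE Algorithm for Optimization Problems with Linear Complementarity Constraints under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function under linear inequality and linear complementarity constraints. We give a sequential systems of linear equations (SSLE) algorithm that starts from a feasible point and solves three linear systems per iteration. If the objective is continuously differentiable, every accumulation point is B-stationary. Suppose further that the Hessian is locally Lipschitz and is used exactly. If one accumulation point is a local minimizer with quadratic growth, isolated or not, then the whole sequence converges to it Q-quadratically. No constraint qualification, nondegeneracy, strict complementarity or error bound is assumed. An example shows that the theorem covers minimizers at which every Kurdyka–Łojasiewicz inequality fails. One of the three systems scans the faces of the feasible set, so the number of iterations before the fast phase may be exponential in the number of constraints.

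**Key words:** B-stationarity, complementarity constraints, global convergence, quadratic convergence, quadratic growth, sequential systems of linear equations

## 1. Introduction

Complementarity constraints arise when a decision must anticipate an equilibrium, as in bilevel planning, structural design and leader–follower games. We consider the problem

$$
\begin{array}{ll}
\min & f(x,y)\\
\text{s.t.} & Ax\leqslant b,\quad w=Nx+My+q,\quad 0\leqslant w\perp y\geqslant 0,
\end{array}\tag{1.1}
$$

where $f:\Re^{n+m}\to\Re$ is continuously differentiable, $A\in\Re^{p\times n}$, $N\in\Re^{m\times n}$, $M\in\Re^{m\times m}$, $b\in\Re^p$ and $q\in\Re^m$. Its feasible set is a nonconvex union of polyhedra, and its formulation as an ordinary nonlinear program violates the standard constraint qualifications.

Fukushima, Luo and Pang [5] gave a globally convergent SQP method for (1.1). Li and Jian [13] replaced the quadratic programs by three linear systems and proved superlinear convergence. Their Theorem 5.7 assumes a $P_0$ matrix $M$, linear independence of the active rows of $A$, bounded iterates, lower level nondegeneracy, and a nondegenerate principal submatrix of $M$. It also assumes second order sufficiency, upper level strict complementarity, a Dennis–Moré condition, and a smoothing parameter that vanishes faster than the step.

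Several methods reach B-stationary points without nondegeneracy. Fukushima and Tseng [6] need a uniform linear independence condition. Nurkanović and Leyffer [16] solve nonlinear programs and linear programs with complementarity constraints, under an MFCQ-type condition. Projected gradient descent needs no qualification [17, 18], but it must project onto the nonconvex feasible set. For quadratic objectives, Hu, Liu, Zeng and Zhang [9] obtain B-stationarity almost surely by solving linear programs on random branches.

Fast local convergence is also known without nondegeneracy, even for nonlinear constraints. The methods in [8, 10, 15] rely on a multiplier qualification, such as MPCC-LICQ, and a second order condition. The method in [7] relies on an error bound, which is the usual hypothesis for nonisolated solutions; see also [11, 12]. For unconstrained $C^2$ problems, the error bound and the Polyak–Łojasiewicz (PL) inequality are both equivalent to quadratic growth [19]. For (1.1) this equivalence fails: a minimizer with quadratic growth can be a limit of worse local minimizers (Example 6.1).

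In this paper we construct an SSLE algorithm with the following properties, for arbitrary constraint data and a feasible starting point.

- Every accumulation point is B-stationary (Theorem 4.1).
- Let the Hessian be locally Lipschitz and used exactly. If an accumulation point satisfies quadratic growth or a PL inequality, the whole sequence converges to it Q-quadratically (Theorem 5.3, the main result).
- With the same Hessians, a run that comes close to a minimizer with quadratic growth cannot be trapped by the worse local minimizers around it. For all quadratic objectives, and for almost all linear perturbations of any objective of this smoothness, every run with an accumulation point converges Q-quadratically (Corollary 5.4).
- At an isolated minimizer with quadratic growth of a $C^2$ objective, uniformly positive definite and bounded matrices satisfying a Dennis–Moré condition give Q-superlinear convergence (Theorem 5.5).

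We know of no earlier method for (1.1), even with harder subproblems, that has been shown to converge superlinearly under quadratic growth alone. If $M$ is a $P_0$ matrix and $Ax\leqslant b$ is consistent, a preliminary procedure finds a feasible point from any start unless its iterates tend to infinity.

The gains have a price. The three systems have two coefficient matrices, whereas those of [13] have one. The constants in the analysis can be exponential in the number of constraints, and exact arithmetic is assumed.

Several ingredients are borrowed. Working sets of nearly active constraints are used in [6, 13], and one branch is examined per iteration in [9]. Regularized Newton steps for singular problems, and their correction with the same matrix, come from [12] and [4]. The finite-length argument follows the Łojasiewicz pattern [1]. The new elements are Lemma 4.2, which carries the iterates from one branch to another using only linear systems, and the three-level acceptance test, which forces the Newton step to be taken at every late iteration.

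Section 2 contains preliminaries and Section 3 states the algorithm. Section 4 proves global and strong convergence, and Section 5 proves the rates. Section 6 gives two examples and Section 7 concludes.

## 2. Preliminaries

We eliminate $w$ and write

$$
s=(x,y),\qquad w(s)=Nx+My+q,\qquad c(s)=(b-Ax,\ y,\ w(s))=Gs+h,
$$

$$
\ell=p+2m,\qquad L=\{1,\dots,\ell\},\qquad X=\{s: c(s)\geqslant0,\ y^{\mathrm T}w(s)=0\},\qquad I(s)=\{j\in L:c_j(s)=0\}.
$$

For $J\subseteq L$, let $c_J$ and $G_J$ consist of the rows indexed by $J$. Let $V_J=\ker G_J$, and let $P_J$ be the orthogonal projector onto $V_J$. We call $J$ *consistent* if $c_J$ has a zero. Norms are Euclidean and $E$ is the identity matrix. The letter $C$ denotes positive constants that may change from line to line but do not depend on the iteration index.

The structure of $X$ is used through the implication

$$
u\in X,\quad c(v)\geqslant0,\quad c_{I(u)}(v)=0\quad\Longrightarrow\quad v\in X.\tag{2.1}
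$$

Since $X$ is a finite union of polyhedra, its tangent cone $\mathcal T(s)$ at $s\in X$ consists of the $d$ with $s+td\in X$ for all small $t>0$. By (2.1), $V_{I(s)}\subseteq\mathcal T(s)$. Hence

$$
\gamma(s):=\max\{-\nabla f(s)^{\mathrm T}d: d\in\mathcal T(s),\ \|d\|\leqslant1\}\geqslant\|P_{I(s)}\nabla f(s)\|.\tag{2.2}
$$

DEFINITION 2.1. A point $s^*\in X$ is *stationary* (B-stationary) if $\gamma(s^*)=0$.

This is the notion used in [13].

DEFINITION 2.2. Let $s^*\in X$, $f^*=f(s^*)$ and $S=\{s\in X:f(s)=f^*\}$. We say that (QG), respectively (PL), holds at $s^*$ if there are $\kappa,\rho>0$ such that, for all $s\in X$ with $\|s-s^*\|\leqslant\rho$,

$$
\text{(QG)}\quad \operatorname{dist}(s,S)^2\leqslant\kappa\,(f(s)-f^*),\qquad\qquad\text{(PL)}\quad f(s)-f^*\leqslant\kappa\,\gamma(s)^2 .
$$

Condition (QG) is quadratic growth, and it makes $s^*$ a local minimizer. Condition (PL) also allows saddle points. The isolated form of (QG) is

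$$
\|s-s^*\|^2\leqslant\kappa\,(f(s)-f^*)\quad\text{for all } s\in X\text{ near }s^*.\tag{2.3}
$$

The second order hypotheses of [13] imply (2.3), because $X$ coincides with a polyhedron near a nondegenerate point.

PROPOSITION 2.3. *Let $f\in C^2$ and $s^*\in X$. Then* (PL) *holds at $s^*$ in each of the following cases:*

(i) *condition (2.3) holds;*

(ii) *$f$ is quadratic;*

(iii) *$f(s)=f_0(s)+\xi^{\mathrm T}s$, where $\xi$ lies outside a null set that depends only on $f_0$ and the constraints.*

*Proof.* Let $s\in X\setminus\{s^*\}$ be near $s^*$, and put $u=s-s^*$ and $J=I(s)$. Then $J\subseteq I(s^*)$ and $u\in V_J$.

(i) By (2.1), $s^*+tu\in X$ for $0\leqslant t\leqslant4$. Put $\varphi(t)=f(s^*+tu)-f^*$. Taylor expansion and (2.3) give

$$
\varphi'(1)=\tfrac23\varphi(1)+\tfrac1{12}\varphi(4)+o(\|u\|^2)\geqslant\tfrac12\varphi(1).
$$

Since $-u\in\mathcal T(s)$, we obtain $\gamma(s)^2\geqslant\varphi(1)^2/(4\|u\|^2)\geqslant\varphi(1)/(4\kappa)$.

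(ii), (iii) There are finitely many sets $J$, so we may fix one. If $P_J\nabla f(s^*)\neq0$, then $\gamma(s)$ is bounded away from zero by (2.2), and there is nothing to prove. Otherwise put $K=P_J\nabla^2f(s^*)P_J$.

In case (ii), $f(s)-f^*=\frac12u^{\mathrm T}Ku\leqslant C\|Ku\|^2$ and $Ku=P_J\nabla f(s)$, so (2.2) applies.

In case (iii), exclude every $\xi$ for which $P_J\xi$ is a critical value of the $C^1$ map $-P_J\nabla f_0:\{c_J=0\}\to V_J$, for some consistent $J$. The excluded vectors form a null set by Sard's theorem. For the remaining $\xi$, $K$ is nonsingular on $V_J$. Thus $f(s)-f^*\leqslant C\|u\|^2\leqslant C\|P_J\nabla f(s)\|^2$. □

For $J\subseteq L$, let $J^\circ\subseteq J$ index a basis of the row space of $G_J$, found by Gram–Schmidt orthogonalization. All our linear systems have the form

$$
\mathrm{SLE}(J,H,g,s):\qquad
\begin{pmatrix}H&G_{J^\circ}^{\mathrm T}\\ G_{J^\circ}&0\end{pmatrix}
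\begin{pmatrix}d\\ \pi\end{pmatrix}
=-\begin{pmatrix}g\\ c_{J^\circ}(s)\end{pmatrix},
$$

with $H$ symmetric. We call $H$ *$\Lambda$-regular on $J$* if $\|H\|\leqslant\Lambda$ and $\|P_JHd\|\geqslant\|d\|/\Lambda$ for all $d\in V_J$.

LEMMA 2.4. *Let $J$ be consistent and let $H$ be $\Lambda$-regular on $J$. Then $\mathrm{SLE}(J,H,g,s)$ is nonsingular, and $v=s+d$ satisfies $c_J(v)=0$ and $P_J(g+H(v-s))=0$. Moreover, for every $u$,*

$$
\|v-u\|\leqslant C\big(\|c_J(u)\|+\|P_J(g+H(u-s))\|\big),\tag{2.4}
$$

*where $C$ depends only on $\Lambda$ and $G$.*

*Proof.* The matrix is nonsingular because $G_{J^\circ}$ has full row rank and $P_JH$ is injective on $V_J$. By consistency, $c_{J^\circ}(v)=0$ implies $c_J(v)=0$. Put $z=u-v$. From $G_Jz=c_J(u)$ we get $\|(E-P_J)z\|\leqslant C\|c_J(u)\|$. The identity

$$
P_JHP_Jz=P_J(g+H(u-s))-P_JH(E-P_J)z
$$

then bounds $P_Jz$. □

The acceptance tests use functions slightly smaller than $t^2$. Fix $\sigma\in(0,1]$ and define

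$$
\lambda(t)=\max\{1,\ln(1/t)\},\qquad \psi_a(t)=\sigma t^2/\lambda(t)^a\quad(t>0),\qquad\psi_a(0)=0 .
$$

LEMMA 2.5. *Let $a\in\{1,4,5\}$.*

(i) *$\psi_a$ is continuous and strictly increasing, $\psi_5(t)\leqslant\psi_4(t)\leqslant\psi_1(t)\leqslant t^2$, and $\psi_a(t)=o(t^2)$ as $t\to0$.*

(ii) *For fixed $\zeta\in(0,1]$, $\psi_a(t)\leqslant C\psi_a(\zeta t)$ for all $t$.*

(iii) *If $r>0$ and $\psi_a(t)\leqslant r^2$, then $t\leqslant Cr\lambda(r)^{a/2}$.*

(iv) *For fixed $C'>0$, $\psi_a\big(C'r\lambda(r)^{(a-1)/2}\big)=o(r^2)$ as $r\to0$.*

*Proof.* Part (i) is clear, and (ii) follows from $\lambda(\zeta t)\leqslant(1+\ln(1/\zeta))\lambda(t)$. In (iii), either $t\leqslant r$ or $\lambda(t)\leqslant\lambda(r)$. In (iv), $\lambda$ of the argument is asymptotic to $\lambda(r)$, so the left side is $O(r^2/\lambda(r))$. □

## 3. Algorithm

A *label* is a triple $(J,\theta,\tau)$ with $J\subseteq L$, $\theta\in\{0,1\}$ and $\tau\in\{2^i:i\in\mathbb Z\}$. A *schedule* is a sequence of labels $(J_k,\theta_k,\tau_k)$ in which every label has bounded gaps. That is, for each label there is a $T$ such that any $T$ consecutive terms contain it.

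For example, number the labels $1,2,\dots$, and for $k=2^i(2j+1)$ take the label with number $2^i+(j\bmod 2^i)$. The label with number $\nu$ then has period at most $2\nu^2$.

ALGORITHM A

**Step 0** (*Initialization*). Choose $\sigma\in(0,1]$, $\varepsilon>0$, a schedule, a point $s^1\in X$ and a symmetric matrix $B_1$. Set $a_1=4$ and $k=1$.

**Step 1** (*Pivoting*). Put $g^k=\nabla f(s^k)$ and $I_k=\{j\in L:c_j(s^k)\leqslant\varepsilon/k\}$. Orthogonalize the rows of $G_{I_k}$, which gives $I_k^\circ$ and $P_{I_k}g^k$. Set

$$
\mu_k=\|c_{I_k}(s^k)\|^{1/4}+\|P_{I_k}g^k\|^{1/2}.\tag{3.1}
$$

**Step 2** (*Newton trial*). Compute $d_0^k$ and $d^k$, in this order, from

$$
\mathrm{SLE}(I_k,B_k+\mu_kE,\ g^k,\ s^k),\qquad \mathrm{SLE}(I_k,B_k+\mu_kE,\ g^k-\mu_kd_0^k,\ s^k).
$$

Put $v^k=s^k+d^k$. The trial *succeeds* if the coefficient matrix is nonsingular, $v^k\in X$, and

$$
f(v^k)+\psi_{a_k}(\|d^k\|)\leqslant f(s^k).\tag{3.2}
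$$

On success set $\hat s^k=v^k$ and $a_{k+1}=5$. On failure set $\hat s^k=s^k$ and $a_{k+1}=4$.

**Step 3** (*Scanning trial*). Compute $\tilde d^k$ from $\mathrm{SLE}(J_k,\theta_kB_k+\tau_kE,\ g^k,\ s^k)$ and put $\tilde v^k=s^k+\tilde d^k$. If the coefficient matrix is nonsingular, $\tilde v^k\in X$, and

$$
f(\tilde v^k)+\psi_1(\|\tilde d^k\|)\leqslant f(\hat s^k),\tag{3.3}
$$

set $s^{k+1}=\tilde v^k$. Otherwise set $s^{k+1}=\hat s^k$.

**Step 4** (*Update*). Choose a symmetric matrix $B_{k+1}$, set $k:=k+1$, and go to Step 1.

An iteration needs two orthogonalizations, three linear systems, one gradient and at most two function values. There is no line search, and $s^{k+1}=s^k$ is allowed. The proofs use Step 3 only through the test (3.3) and the bounded gaps. Hence the schedule may be run on the odd iterations alone, with any preferred direction used as $\tilde d^k$ on the even ones.

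The next lemma follows directly from (3.2) and (3.3).

LEMMA 3.1. *All iterates are feasible, and the following statements hold.*

(i) *$f(s^{k+1})+\psi_{a}(\|s^{k+1}-s^k\|)\leqslant f(s^k)$ holds with $a=a_k$, hence with $a=5$. It holds with $a=1$ if the Newton trial fails.*

(ii) *If $\tilde v^k$ is defined and feasible, then $f(s^{k+1})\leqslant f(\tilde v^k)+\psi_1(\|\tilde d^k\|)$.*

To find a feasible starting point, let

$$
\Psi(s)=\tfrac12\|\max\{0,Ax-b\}\|^2+\tfrac12\sum_{i=1}^m\Big(y_i+w_i(s)-\sqrt{y_i^2+w_i(s)^2}\Big)^2 .
$$

This function is continuously differentiable.

ALGORITHM B. From any $\bar s^0$, generate $\bar s^i$ by steepest descent on $\Psi$, with the Armijo rule and initial step size 1. At iteration $i$, let $W$ index the $i\bmod(\ell+1)$ smallest of the numbers $|c_j(\bar s^i)|$. Solve $\mathrm{SLE}(W,E,0,\bar s^i)$, and stop with $s^1=\bar s^i+d$ if this point is feasible.

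PROPOSITION 3.2. *If $M$ is a $P_0$ matrix and $Ax\leqslant b$ is consistent, then either Algorithm B stops or $\|\bar s^i\|\to\infty$.*

*Proof.* Suppose an infinite run has an accumulation point $\bar s$. The Armijo rule gives $\|\bar s^{i+1}-\bar s^i\|\to0$, and $\nabla\Psi(\bar s)=0$ by [2, Proposition 1.2.1].

For a $P_0$ complementarity problem, every stationary point of the Fischer–Burmeister merit function is a solution [3, Theorem 4.1]. Applying this with $x=\bar x$ fixed shows that the second term of $\Psi$ vanishes at $\bar s$, and so does its gradient. Thus $\bar x$ is stationary for the convex first term, whose minimum is zero. Hence $\bar s\in X$.

Blocks of $\ell+1$ consecutive iterates occur arbitrarily close to $\bar s$. In such a block, one iteration has $W=I(\bar s)$. Its trial point is close to $\bar s$ by (2.4), and is feasible by (2.1). So the algorithm stops, a contradiction. □

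## 4. Global Convergence and Strong Convergence

From now on, $\{s^k\}$ is generated by Algorithm A. The first theorem needs no assumption on the constraints or on the matrices $B_k$.

THEOREM 4.1. *Every accumulation point of $\{s^k\}$ is a stationary point of (1.1).*

*Proof.* Let $s^*$ be an accumulation point, $I^*=I(s^*)$ and $g=\nabla f(s^*)$. By Lemma 3.1, $f(s^k)\downarrow f(s^*)$ and $\|s^{k+1}-s^k\|\to0$.

Suppose $s^*$ is not stationary. Among the $d\in\mathcal T(s^*)$ with $g^{\mathrm T}d<0$, choose one for which $J=\{j\in I^*:G_jd=0\}$ has the most elements. Then $J=I(s^*+td)$ for small $t>0$. The vector $\bar d=-P_Jg$ is nonzero, and the segment from $d$ to $\bar d$ consists of descent directions in $V_J$.

We claim that $G_j\bar d>0$ for all $j\in I^*\setminus J$. Otherwise, take the first point of the segment at which one of these rows vanishes. It is a tangent direction by (2.1), and it has a larger set $J$, contrary to our choice.

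Hence, for a large power $\tau$ of 2, the point $u=s^*+\bar d/\tau$ satisfies

$$
c_J(u)=0,\qquad c_j(u)>0\ \ (j\notin J),\qquad f(u)+\psi_1(\|u-s^*\|)<f(s^*).
$$

The label $(J,0,\tau)$ has bounded gaps and the steps tend to zero. So this label is used along a subsequence on which $s^k\to s^*$. On that subsequence $\tilde v^k\to u$ by (2.4), and $\tilde v^k\in X$ eventually by (2.1). Lemma 3.1(ii) gives $f(s^{k+1})<f(s^*)$, a contradiction. □

The next lemma shows that the scan recovers a fixed share of the decrease offered by an approximate proximal point $u$. The point $u$ may lie on another branch, and it is never computed.

LEMMA 4.2. *Fix $\theta$, $\tau$ and $\Lambda\geqslant1$, and let $T$ bound the gaps of all labels $(J,\theta,\tau)$, $J\subseteq L$. There are $\eta>0$ and $C$, depending only on $\Lambda$, $T$, $\sigma$ and the constraints, with the following property. Suppose that $k$, $u\in X$ and $\delta\in(0,\Lambda]$ satisfy:*

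(a) *$\|u-s^k\|\leqslant\Lambda\delta$ and $f(u)+\psi_1(2\|u-s^k\|)\leqslant f(s^k)-\delta^2$;*

(b) *$\nabla f$ is $\Lambda$-Lipschitz on the ball of radius $\|u-s^k\|+1$ about $s^k$;*

(c) *for $k\leqslant i<k+T$, the matrix $H_i=\theta B_i+\tau E$ is $\Lambda$-regular on every $J$, and $\|P_{I(u)}(g^k+H_i(u-s^k))\|\leqslant\eta\delta$.*

*Then*

$$
f(s^k)-f(s^{k+T})\geqslant\psi_a(\delta)/C\tag{4.1}
$$

*with $a=5$. If the Newton trials $k,\dots,k+T-1$ all fail, (4.1) holds with $a=1$.*

*Proof.* Let $\zeta\in(0,1)$ be a small constant, fixed in the course of the proof, and put $\eta=\zeta^{\ell+2}$.

Suppose first that $\|s^i-s^k\|>\eta\delta$ for some $k\leqslant i<k+T$. Then one of the steps is longer than $\eta\delta/T$, and (4.1) follows from Lemmas 3.1(i) and 2.5(ii). So assume $\|s^i-s^k\|\leqslant\eta\delta$ for all these $i$. In the rest of the proof, $C$ does not depend on $\zeta$.

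The $\ell+1$ intervals $(\zeta^{\nu+1}\delta,\zeta^\nu\delta]$, $1\leqslant\nu\leqslant\ell+1$, are disjoint. One of them, say $(\zeta\omega,\omega]$, therefore contains none of the $\ell$ numbers $c_j(u)$. Note that $\eta\delta\leqslant\zeta\omega\leqslant\zeta\delta$. Put

$$
J=\{j:c_j(u)\leqslant\zeta\omega\}\supseteq I(u).
$$

For an inconsistent set $J'$, the function $\|c_{J'}\|$ has a positive infimum. Since $\|c_J(u)\|\leqslant\sqrt\ell\,\zeta\Lambda$, the set $J$ is consistent if $\zeta$ is small.

Choose an iteration $i\in[k,k+T)$ with label $(J,\theta,\tau)$. From $V_J\subseteq V_{I(u)}$, (b) and (c),

$$
\|P_J(g^i+H_i(u-s^i))\|\leqslant(1+2\Lambda)\eta\delta .
$$

Lemma 2.4 gives $c_J(\tilde v^i)=0$ and $\|\tilde v^i-u\|\leqslant C\zeta\omega$. For $j\notin J$ we have $c_j(\tilde v^i)>\omega-C\zeta\omega>0$ if $\zeta$ is small. Thus $\tilde v^i\in X$ by (2.1).

Next, $\tilde v^i-u\in V_{I(u)}$, and $\|P_{I(u)}\nabla f(u)\|\leqslant C\delta$ by (a)–(c). Therefore $f(\tilde v^i)\leqslant f(u)+C\zeta\delta^2$. Also $\|\tilde d^i\|\leqslant2\max\{\|u-s^k\|,C\zeta\delta\}$, so that

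$$
\psi_1(\|\tilde d^i\|)\leqslant\psi_1(2\|u-s^k\|)+C\zeta\delta^2 .
$$

By Lemma 3.1(ii) and (a), for small $\zeta$,

$$
f(s^{i+1})\leqslant f(s^k)-\delta^2+C\zeta\delta^2\leqslant f(s^k)-\delta^2/2 .
$$

This implies (4.1). □

For $s\in X$ define

$$
\chi_\tau(s)=\max_{u\in X}\Big\{-\nabla f(s)^{\mathrm T}(u-s)-\frac\tau2\|u-s\|^2\Big\}.
$$

This function is continuous and nonnegative, and it vanishes only at stationary points.

LEMMA 4.3. *Let $u$ attain $\chi_\tau(s^k)$, and put $\delta=(\chi_\tau(s^k)+\|u-s^k\|^2)^{1/2}$. Suppose $\nabla f$ is $\beta$-Lipschitz on the ball in* (b), *and $\beta+10\leqslant\tau\leqslant\Lambda$. Then* (a)–(c) *hold with $\theta=0$.*

*Proof.* We have $f(u)\leqslant f(s^k)-\chi_\tau(s^k)-5\|u-s^k\|^2$, which gives (a). Condition (b) is assumed. Optimality of $u$ along $V_{I(u)}$ gives $P_{I(u)}(g^k+\tau(u-s^k))=0$, and hence (c). □

COROLLARY 4.4. *Let $\nabla f$ be $\beta$-Lipschitz on $\Re^{n+m}$, let $f$ be bounded below on $X$, and let $\tau\geqslant\beta+10$ be a power of 2. For every $\epsilon\in(0,1]$ there is an index $k\leqslant C\epsilon^{-2}\lambda(\epsilon)^5$ with $\chi_\tau(s^k)\leqslant\epsilon^2$.*

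*Proof.* In Lemma 4.3, $\delta^2\leqslant f(s^1)-\inf_Xf$ by (a), so one $\Lambda$ serves for all $k$. Whenever $\chi_\tau(s^k)>\epsilon^2$, the next $T$ iterations lower $f$ by at least $\psi_5(\epsilon)/C$. □

For strong convergence we need an assumption at a point $s^*\in X$.

**(A1)** $f\in C^2$, and either (PL) holds at $s^*$, or (QG) holds at $s^*$ and $B_k=\nabla^2f(s^k)$ for all $k$.

LEMMA 4.5. *Under* (A1) *there are a neighborhood $U$ of $s^*$ and a constant $C$ with the following property. Consider a run with $f(s^k)>f^*$ for all $k$, and put $r_k=(f(s^k)-f^*)^{1/2}$. If $s^k\in U$, then for all $j>k$*

$$
\sum_{i=k}^{j-1}\|s^{i+1}-s^i\|\leqslant Cr_k\lambda(r_k)^{3a/2}\tag{4.2}
$$

*with $a=5$, and with $a=1$ if the Newton trials $k,\dots,j-1$ all fail. Moreover, $r_i=O(i^{-\alpha})$ for every $\alpha>0$.*

*Proof.* We first find a ball $U_0$ about $s^*$ and an integer $T$ such that

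$$
s^k\in U_0\quad\Longrightarrow\quad r_k^2-r_{k+T}^2\geqslant\psi_a(r_k)/C,\tag{4.3}
$$

with $a$ as in Lemma 4.2. Let $\beta$ be a Lipschitz constant of $\nabla f$ on the ball of radius 3 about $s^*$.

*Case* (QG). Choose a power of 2, $\tau\leqslant1/\kappa$, such that $P_J(\nabla^2f(s^*)+\tau E)$ is nonsingular on $V_J$ for every $J$. Only finitely many values of $\tau$ are excluded by the latter condition. Fix $\Lambda\geqslant\max\{1,\beta,\sqrt{2/\tau}\}$ so that $\nabla^2f(s)+\tau E$ is $\Lambda$-regular on every $J$ for all $s$ near $s^*$. Take $\theta=1$, and let $T$ and $\eta$ be as in Lemma 4.2.

Let $u$ minimize $f(u)+\frac\tau2\|u-s^k\|^2$ over the points of $X$ with $\|u-s^*\|\leqslant\rho$. By (QG), some point of $S$ lies within $\sqrt\kappa\,r_k$ of $s^k$, and it is admissible when $s^k$ is near $s^*$. Hence

$$
f(u)+\tfrac\tau2\|u-s^k\|^2\leqslant f^*+\tfrac12r_k^2 .
$$

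Since $f(u)\geqslant f^*$, we get $\|u-s^k\|\leqslant r_k/\sqrt\tau$. As $\psi_1(t)=o(t^2)$, conditions (a) and (b) hold with $\delta=r_k/\sqrt2$ when $s^k$ is near $s^*$.

The point $u$ is interior to the ball, so $P_{I(u)}(\nabla f(u)+\tau(u-s^k))=0$. By Lemma 3.1(i), each of the next $T$ steps satisfies $\psi_5(\|s^{i+1}-s^i\|)\leqslant r_k^2$. Thus these iterates tend to $s^*$ as $s^k$ does, and

$$
P_{I(u)}(g^k+H_i(u-s^k))=P_{I(u)}\big(g^k+\nabla^2f(s^i)(u-s^k)-\nabla f(u)\big)=o(\delta).
$$

So (c) holds as well, and (4.3) follows from Lemmas 4.2 and 2.5(ii).

*Case* (PL). Choose a power of 2, $\tau\geqslant\beta+10$, with $2\|\nabla f\|\leqslant\tau$ on the unit ball about $s^*$. For $s^k$ in that ball, take $u$ and $\delta$ from Lemma 4.3. Then $\|u-s^k\|\leqslant2\|g^k\|/\tau\leqslant1$, and $\delta$ is bounded. By Lemmas 4.2, 4.3 and 2.5(ii), it suffices to show that $r_k\leqslant C\delta$.

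This is clear if $\|u-s^k\|\geqslant r_k$. Otherwise $u$ is near $s^*$ when $s^k$ is. Optimality of $u$ gives $\gamma(u)\leqslant(\beta+\tau)\|u-s^k\|$, so (PL) yields $f(u)-f^*\leqslant C\delta^2$. Also

$$
f(s^k)-f(u)\leqslant\chi_\tau(s^k)+\tfrac{\tau+\beta}2\|u-s^k\|^2\leqslant C\delta^2 .
$$

Adding the two bounds proves $r_k\leqslant C\delta$.

*The length estimate.* Suppose $s^i\in U_0$ for $k\leqslant i<j$. For $\nu\geqslant0$ put

$$
t_\nu=2^{-\nu}r_k,\qquad \mathcal K_\nu=\{i\in[k,j):t_{\nu+1}<r_i\leqslant t_\nu\}.
$$

Each $\mathcal K_\nu$ is a set of consecutive integers. By (4.3), every block of $T$ indices in it lowers $r_i^2$ by at least $\psi_a(t_\nu)/C$, while the total available decrease is at most $t_\nu^2$. Therefore

$$
|\mathcal K_\nu|\leqslant C\lambda(t_\nu)^a\leqslant C(1+\nu)^a\lambda(r_k)^a.\tag{4.4}
$$

By Lemmas 3.1(i) and 2.5(iii), each step with index in $\mathcal K_\nu$ has length at most $Ct_\nu\lambda(t_\nu)^{a/2}$. Summing over $\nu$ gives (4.2).

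The right side of (4.2) tends to zero as $s^k\to s^*$. So if $U$ is small enough and $s^k\in U$, induction on $j$ shows that all later iterates stay in $U_0$. Finally, (4.4) gives $r_i\leqslant2^{-\nu}r_k$ for $i\geqslant k+C\nu^6\lambda(r_k)^5$, which proves the last assertion. □

THEOREM 4.6. *If* (A1) *holds at an accumulation point $s^*$, then $s^k\to s^*$ and $I_k=I(s^*)$ for all large $k$.*

*Proof.* We have $f(s^k)\downarrow f^*$. If $f(s^k)=f^*$ for some $k$, the sequence is constant from then on by Lemma 3.1(i), and both claims are clear. Otherwise Lemma 4.5 applies. The sequence has finite length, so it converges to $s^*$, and

$$
\|s^k-s^*\|\leqslant Cr_k\lambda(r_k)^{15/2}=o(1/k).\tag{4.5}
$$

Hence $c_j(s^k)\leqslant\varepsilon/k$ holds for large $k$ exactly when $j\in I(s^*)$. □

## 5. Quadratic and Superlinear Convergence

We now strengthen the smoothness assumption.

**(A2)** $f\in C^2$, $\nabla^2f$ is locally Lipschitz, and $B_k=\nabla^2f(s^k)$ for all $k$.

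In Lemmas 5.1 and 5.2 we assume (A2), that (QG) or (PL) holds at an accumulation point $s^*$, and that the sequence is not eventually constant. Write

$$
e_k=\|s^k-s^*\|,\quad I^*=I(s^*),\quad V=V_{I^*},\quad P=P_{I^*},\quad K=P\nabla^2f(s^*)P .
$$

Let $Z$ be the orthogonal projector onto $V\cap\ker K$, and put $R=P-Z$. Theorem 4.1 and (2.2) give $P\nabla f(s^*)=0$. By Theorem 4.6 and (4.5), for large $k$,

$$
I_k=I^*,\qquad 0<e_k\leqslant r_k^{9/10}.\tag{5.1}
$$

LEMMA 5.1. *For large $k$, the systems in Step 2 are nonsingular, $v^k\in X\cap(s^*+V)$, and*

$$
\|d^k\|\leqslant Ce_k,\qquad\|R(v^k-s^*)\|\leqslant C(\mu_k^2e_k+e_k^2),\qquad\|Zd^k\|\leqslant Ce_k^{4/3},\tag{5.2}
$$

$$
f(v^k)-f^*\leqslant Ce_k^3.\tag{5.3}
$$

*Proof.* We drop the index $k$ and put $u_0=s-s^*$. By (3.1), $\mu\leqslant Ce^{1/4}$.

To bound $\mu$ from below, note that $\|(E-P)u_0\|\leqslant C\|c_{I^*}(s)\|\leqslant C\mu^4$ and $\|Pg\|\leqslant\mu^2$. The trapezoidal rule gives

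$$
r^2=\tfrac12(g+\nabla f(s^*))^{\mathrm T}u_0+O(e^3)\leqslant C(\mu^4+\mu^2e+e^3).
$$

If $\mu\leqslant e^{2/3}$, this and (5.1) yield $r^2\leqslant Ce^{7/3}\leqslant Cr^{21/10}$, which is false for large $k$. Thus $\mu>e^{2/3}$.

For small $\mu$, the eigenvalues of $K+\mu E$ on $V$ have modulus at least $\mu$. Since $\|PBP-K\|\leqslant Ce=o(\mu)$, the operator $P(B+\mu E)$ has an inverse on $V$ of norm at most $2/\mu$. So the systems are nonsingular.

Put $u_1=s+d_0-s^*$ and $u_2=v-s^*$. Both vectors lie in $V$, and the two systems give

$$
P(B+\mu E)u_i=\mu Pu_{i-1}-P(g-Bu_0),\qquad i=1,2 .
$$

Here $P(g-Bu_0)=O(e^2)$. Hence $\|u_i\|\leqslant2\|u_{i-1}\|+Ce^2/\mu$, so $u_1,u_2=O(e)$. This proves the first bound in (5.2), and $v\in X$ by (2.1).

Replacing $PBP$ by $K$, we obtain

$$
(K+\mu E)u_i=\mu Pu_{i-1}+O(e^2),\qquad i=1,2 .
$$

On the range of $R$, the inverse of $K+\mu E$ is uniformly bounded. Applying $R$ gives $\|Ru_i\|\leqslant C(\mu\|Ru_{i-1}\|+e^2)$. Applying $Z$ gives $Z(u_i-u_{i-1})=O(e^2/\mu)$. These prove the rest of (5.2). Finally,

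$$
f(v)-f^*=\tfrac12u_2^{\mathrm T}Ku_2+O(e^3)\leqslant C(\mu^4e^2+e^3)\leqslant Ce^3 .\qquad\square
$$

LEMMA 5.2. *For all large $k$, the Newton trial succeeds, $s^{k+1}=v^k$, and $e_{k+1}\leqslant e_k/2$.*

*Proof.* Suppose trial $k$ succeeds and $k$ is large. Then $r_{k+1}^2\leqslant Ce_k^3$ by (5.3), so (5.1) gives $e_{k+1}\leqslant Ce_k^{27/20}\leqslant e_k/2$. In particular,

$$
\|s^{k+1}-s^k\|\geqslant e_k/2.\tag{5.4}
$$

If the scanning trial were accepted, (3.3) would give $\psi_1(e_k/2)\leqslant f(v^k)-f^*\leqslant Ce_k^3$, which is false for large $k$. Hence $s^{k+1}=v^k$.

It remains to prove that all late trials succeed. By (5.1) and (5.3), $f(v^k)-f^*=o(r_k^2)$. Together with $\|d^k\|\leqslant Ce_k$ and Lemma 2.5(iv), this shows that, for each fixed $C'$ and all large $k$,

$$
e_k\leqslant C'r_k\lambda(r_k)^{(a_k-1)/2}\quad\Longrightarrow\quad\text{trial }k\text{ succeeds}.\tag{5.5}
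$$

Suppose all trials fail from some index on. Then (4.2) with $a=1$ gives $e_k\leqslant Cr_k\lambda(r_k)^{3/2}$ for large $k$. Since $a_k=4$, this contradicts (5.5). So infinitely many trials succeed.

Suppose infinitely many also fail. Then there are arbitrarily large $k$ such that trial $k-1$ succeeds and trial $k$ fails. Let $j$ be the first success after such a $k$. Then $a_k=5$ and $a_j=4$.

By Lemma 3.1(i), $\psi_4(\|s^{j+1}-s^j\|)\leqslant r_k^2$. Thus (5.4) and Lemma 2.5(iii) give $e_j\leqslant Cr_k\lambda(r_k)^2$. Moreover, (4.2) with $a=1$ gives $\|s^j-s^k\|\leqslant Cr_k\lambda(r_k)^{3/2}$. Hence $e_k\leqslant Cr_k\lambda(r_k)^2$. Since $a_k=5$, (5.5) says that trial $k$ succeeds, a contradiction. □

THEOREM 5.3. *Suppose that* (A2) *holds, and that $\{s^k\}$ has an accumulation point $s^*$ at which* (QG) *or* (PL) *holds. Then $s^*$ is stationary, $s^k\to s^*$, and*

$$
\|s^{k+1}-s^*\|\leqslant C\|s^k-s^*\|^2\quad\text{for all large }k .
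$$

*Proof.* Stationarity and convergence follow from Theorems 4.1 and 4.6. The estimate is trivial for an eventually constant sequence, so we exclude that case.

By Lemmas 5.1 and 5.2, $s^k-s^*\in V$ for large $k$. Then (3.1) reduces to $\mu_k^2=\|Pg^k\|\leqslant Ce_k$, and (5.2) gives

$$
\|R(s^{k+1}-s^*)\|\leqslant Ce_k^2 .
$$

For the other component, (5.2) and $e_{j+1}\leqslant e_j/2$ give

$$
\|Z(s^{k+1}-s^*)\|\leqslant\sum_{j>k}\|Zd^j\|\leqslant C\sum_{j>k}e_j^{4/3}\leqslant Ce_{k+1}^{4/3}.
$$

Thus $e_{k+1}\leqslant Ce_k^2+Ce_{k+1}^{4/3}$. The last term can be absorbed on the left for large $k$. □

COROLLARY 5.4. *Suppose that* (A2) *holds.*

(i) *If* (QG) *holds at $s^*\in X$, there is a neighborhood $U$ of $s^*$ such that every run entering $U$ either attains a value below $f(s^*)$ or converges Q-quadratically to a point of $S$.*

(ii) *If $f$ is quadratic, possibly indefinite, every run with an accumulation point converges Q-quadratically to a stationary point.*

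(iii) *The conclusion of* (ii) *holds for $f(s)=f_0(s)+\xi^{\mathrm T}s$, for each $f_0$ with locally Lipschitz Hessian and almost every $\xi$.*

*Proof.* For (i), take $U$ from Lemma 4.5, so small that (4.2) keeps the later iterates within $\rho/2$ of $s^*$. Suppose $f(s^k)\geqslant f^*$ for all $k$. If equality occurs, the sequence is eventually constant at a point of $S$. Otherwise it converges to a point of $S$ within $\rho/2$ of $s^*$. Condition (QG) holds at that point too, and Theorem 5.3 applies.

Parts (ii) and (iii) follow from Proposition 2.3 and Theorem 5.3. □

The last theorem treats $C^2$ objectives and approximate Hessians, as in [13, Theorem 5.7]. It needs none of the constraint hypotheses made there.

THEOREM 5.5. *Let $f\in C^2$, and let (2.3) hold at an accumulation point $s^*$. Put $V=V_{I(s^*)}$ and $P=P_{I(s^*)}$. Suppose that the $B_k$ are bounded and uniformly positive definite on $V$, and that*

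$$
\|P(B_k-\nabla^2f(s^*))d^k\|=o(\|d^k\|).
$$

*Then $s^k\to s^*$ and $\|s^{k+1}-s^*\|=o(\|s^k-s^*\|)$.*

*Proof.* By Proposition 2.3(i) and Theorem 4.6, $s^k\to s^*$ and $I_k=I(s^*)$ for large $k$. Hence $\mu_k\to0$. We may assume $e_k=\|s^k-s^*\|>0$ for all $k$.

Lemma 2.4 with $u=s^*$ gives $d_0^k,d^k=O(e_k)$ and $v^k-s^*\in V$. In particular, $v^k\in X$ for large $k$. With $H=\nabla^2f(s^*)$, the second system yields

$$
PH(v^k-s^*)=P(g^k+Hd^k)+o(e_k)=P\big((H-B_k)d^k-\mu_k(d^k-d_0^k)\big)+o(e_k)=o(e_k).
$$

By (2.3), $H$ is positive definite on $V$. So $v^k-s^*=o(e_k)$ and $f(v^k)-f^*=o(e_k^2)$. Since $\psi_{a_k}(\|d^k\|)=o(e_k^2)$ and $f(s^k)-f^*\geqslant e_k^2/\kappa$, the Newton trial succeeds for large $k$. Therefore

$$
e_{k+1}^2\leqslant\kappa\,(f(s^{k+1})-f^*)\leqslant\kappa\,(f(v^k)-f^*)=o(e_k^2).\qquad\square
$$

## 6. Examples

The first example shows that the case (QG) of our results cannot be reduced to an error bound or a Łojasiewicz inequality.

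EXAMPLE 6.1. Take $n=2$, $m=1$, $p=0$ and $w=y-x_2$. We use $(t,y,w)$, with $t=x_1$, as linear coordinates. Let $\varphi\geqslant0$ be of class $C^3$ with $\varphi(0)=0$, and put

$$
f=(y-\varphi(t))^2+w^2-\varphi(t)w .
$$

On the branch $w=0$ we have $f=(y-\varphi)^2$. On the branch $y=0$,

$$
f=\tfrac34\varphi^2+(w-\tfrac12\varphi)^2\geqslant\tfrac12(\varphi^2+w^2).
$$

Thus the global minimizers form the curve $S=\{(t,\varphi(t),0)\}$, and (QG) holds at the origin.

(a) Let $\varphi(t)=t^2$. Then $f$ is a polynomial and $S$ is the set of all stationary points. At $(t,0,t^2/2)$, the slope $\gamma$ has order $|t|^3$, the value of $f$ is $\frac34t^4$, and the distance to $S$ has order $t^2$. Both (PL) and the error bound $\operatorname{dist}(s,S)\leqslant C\gamma(s)$ fail at the origin.

(b) Let $\varphi(t)=t^8(2+\sin(1/t))$. Its derivative changes sign infinitely often as $t\downarrow0$, so $\varphi$ has local minimizers $t_i\downarrow0$. The points $(t_i,0,\varphi(t_i)/2)$ are local minimizers of (1.1) with positive values, and they converge to the origin. Hence no Kurdyka–Łojasiewicz inequality holds there. A method that stops at stationary points can stop at any of them.

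In both cases, Corollary 5.4(i) applies. Algorithm A with exact Hessians, started at any feasible point near the origin, converges Q-quadratically to a global minimizer. This includes starts at the local minimizers in (b).

The second example shows that some combinatorial search is unavoidable. Hardness results of this kind are known for piecewise linear functions; see [14].

EXAMPLE 6.2. Given a graph and a positive integer $\nu$, take variables $x_0$, $x_i$ for each vertex, and $y_{ij}$ for each edge. Impose

$$
|x_i|\leqslant x_0,\qquad w_{ij}=y_{ij}-x_i+x_j,\qquad 0\leqslant y\perp w\geqslant0 .
$$

Then $y_{ij}=\max\{0,x_i-x_j\}$, so on the feasible cone

$$
f:=(2\nu-1)x_0-\sum_{ij}(2y_{ij}-x_i+x_j)=(2\nu-1)x_0-\sum_{ij}|x_i-x_j| .
$$

The maximum of the last sum over the cube $|x_i|\leqslant1$ is twice the size of a maximum cut. So the origin is stationary exactly when every cut has fewer than $\nu$ edges. Unless P = NP, no algorithm can improve on every nonstationary point in polynomial time, even when $M=E$ and $f$ is linear.

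## 7. Concluding Remarks

For problem (1.1), three linear systems per iteration suffice for B-stationarity of all accumulation points. With exact, locally Lipschitz Hessians, they also suffice for Q-quadratic convergence under quadratic growth alone. The scanning trial moves the iterates between branches and forces the objective error to decay quickly. This decay identifies the active set, after which the Newton trial is always taken.

The rates are asymptotic, and we have made no numerical experiments. A practical version would need feasibility tolerances and a scan guided by multipliers. We do not know whether quadratic growth at a nonisolated minimizer suffices for superlinear convergence when the Hessian is only continuous. The extension to nonlinear complementarity constraints is also left open.
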